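# WHEN DOES THE LAST POLICY MAXIMIZE STATE ENTROPY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum state entropy (MaxEnt) methods reward an agent for reaching states that its past policies seldom visited. Their guarantees concern the mixture of all past policies, but pre-training keeps only the last one. We ask whether this last policy becomes optimal. The answer depends on the two design choices singled out in *Rethink Maximum State Entropy*: the training time κ between reward updates, and the weights given to past data.

We study natural policy gradient training in finite MDPs, first with exact state distributions. If all training data are weighted uniformly and κ < 1, the last policy converges to a maximum entropy policy in every MDP and from every full-support initialization. Its entropy gap is $O(t^{-(1-\kappa)/2+\varepsilon})$. The threshold and the exponent are both sharp: for every κ > 1, convergence fails in a three-state MDP, although the mixture still converges. Recency weights move the threshold towards 2 and give arbitrarily fast polynomial rates in nondegenerate MDPs.

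With $n$ sampled states per iteration, the last policy keeps fluctuating however large the buffer grows. When the optimal policy has full support, we bound its long-run divergence from the optimum on both sides, and determine it exactly in the fully online case.

## 1 INTRODUCTION

Two approaches underlie most work on state entropy maximization. MaxEnt-H (Hazan et al., 2019) solves a planning problem for each intrinsic reward and favors recent policies in its mixture. MaxEnt-LA (Liu & Abbeel, 2021) trains a single agent, refreshes the reward after each step, and weights past data equally. Anonymous (n.d.) places both in one pipeline and argues for uniform weights together with training to convergence, a combination named MaxEnt-V. That paper notes a trade-off in the amount of training per reward and leaves it to tuning.

The guarantees for MaxEnt-H and MaxEnt-V concern the *mixture* of past policies. A good mixture can consist entirely of poor explorers, such as policies that each run in a single direction. Since MaxEnt-LA hands its *last* policy to the downstream task, we ask:

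> How long may the agent train on each reward if the agent itself is to become a maximum entropy explorer?

Convergence is not obvious even for very short training. The reward reflects the accumulated visitation deficit, so the agent keeps moving after its own state distribution has become correct. It overshoots and oscillates, and the question is whether the oscillation dies out. Algorithm 1 turns the relevant design choices into parameters.

---

**Algorithm 1** MaxEnt pipeline with a finite training time

**Require:** full-support policy $\pi_0$, training time $\kappa>0$, replay fraction $\rho\in[0,1]$, recency exponent $b\ge1$. Set $y_0=d_{\pi_0}$ and $\eta_t=b/(t+b+1)$.

1: **for** $t=0,1,\dots$ **do**

2: Set the reward $r_t=-\log y_t$.

3: Train: $\pi_{t,u}=\mathrm{Train}(\pi_t,r_t,u\kappa)$ for $u\in[0,1]$, and $\pi_{t+1}=\pi_{t,1}$.

4: Collect states with distribution $m_t=(1-\rho)\,d_{\pi_{t+1}}+\rho\int_0^1d_{\pi_{t,u}}\,du$.

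5: Update the buffer: $y_{t+1}=(1-\eta_t)y_t+\eta_t(m_t+\xi_t)$.

6: **end for**

---

In an *exact run*, $\xi_t=0$. In a *sampled run*, $m_t+\xi_t$ is the empirical distribution of $n$ independent draws from $m_t$.

Small κ models MaxEnt-LA, and κ → ∞ is training to convergence. With ρ = 0, only the policies at the ends of iterations enter the buffer, as in the pipeline of Anonymous (n.d.). With ρ = 1, the buffer holds the states visited during training, as an ordinary replay buffer does. Iteration $i$ has relative weight of order $i^{b-1}$, so $b=1$ is uniform sampling. Our contributions are as follows:

- **A sharp threshold.** The last policy converges in every finite MDP if $\rho\kappa<2-1/b$ (Theorem 1). It can fail to converge whenever $\rho\kappa>2-1/b$ (Theorem 2).
- **Exact exponents.** For example, take ρ = 0 and an optimal policy with full support. The entropy gap, averaged over $[T,2T)$, is $\Theta(T^{-(b-1/2)})$ for the last policy and $\Theta(T^{-(b+1/2)})$ for the mixture, for every finite κ (Theorem 2).
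- **A sampling floor.** In sampled runs, the long-run symmetrized KL divergence from a full-support optimum is of order $\kappa p/n$, where $p$ is the dimension of the set of state distributions. For $\rho=n=b=1$ it equals $\kappa p$ (Theorem 3).

## 2 PRELIMINARY

**Markov decision process:** We consider a finite MDP with states $\mathcal S$, transition kernel $P$, initial distribution μ and discount $\gamma\in(0,1)$. Unreachable states are removed. A stationary policy π induces
$$d_\pi(s)=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr(s_i=s\mid\pi),\qquad q_\pi(s,a)=d_\pi(s)\pi(a|s).$$
The occupancies $q_\pi$ are the nonnegative solutions of the linear flow equations, so the distributions $d_\pi$ form a polytope $\mathcal D$. The Shannon entropy $H$ has a unique maximizer $x^*$ on $\mathcal D$, with value $H^*$. Since $-x\log x$ has infinite slope at zero, $x^*>0$. Operations on vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $\|f\|^2=\langle x^*,f^2\rangle$.

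**Training:** Consider an episode that stops at each state with probability $1-\gamma$ and otherwise takes an action. Its final state has law $d_\pi$. The divergence between the episode laws of two policies is
$$\mathrm{KL}(\pi\Vert\pi')=\frac{\gamma}{1-\gamma}\sum_s d_\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\Vert\pi'(\cdot|s)\big)\ \ge\ \mathrm{KL}(d_\pi\Vert d_{\pi'}),\tag{1}$$
where the inequality is data processing. We define
$$\mathrm{Train}(\pi,r,u)=\arg\max_{\pi'}\ \{u\langle r,d_{\pi'}\rangle-\mathrm{KL}(\pi'\Vert\pi)\}.$$
Up to the unit of time, this is the natural policy gradient flow for the reward $r$, started at π and run for time $u$ (Müller & Cayci, 2024, Theorem 3.9). Our proofs use only the definition.

### 2.1 THE LIMITING POLICY

Among the policies with $d_\pi=x^*$, let $\pi^*$ minimize $\mathrm{KL}(\pi\Vert\pi_0)$. These policies form a polytope on which the objective is strictly convex, so $\pi^*$ is unique. Put
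$$r^*=-\log x^*,\qquad \ell(x)=\langle r^*,x^*-x\rangle .$$
By optimality, $\ell\ge0$ on $\mathcal D$. Moreover,
$$H^*-H(x)=\mathrm{KL}(x\Vert x^*)+\ell(x).\tag{2}$$

Let $\mathcal F$ be the smallest face of $\mathcal D$ containing $x^*$, and let $p=\dim\mathcal F$. Then ℓ vanishes on $\mathcal F$. We call the MDP **regular** if ℓ vanishes nowhere else on $\mathcal D$, which is strict complementarity. We call it **interior** if $\pi^*$ has full support. In that case $\mathcal F=\mathcal D$ (Appendix A.1.1), so the MDP is regular. Every deterministic tree with absorbing leaves is interior.

### 2.2 RESPONSIVENESS TO REWARDS

Let $\mathcal W=\mathrm{span}\{(x-x^*)/x^*:x\in\mathcal F\}$, and let Π be the $\|\cdot\|$-orthogonal projection onto $\mathcal W$. The kernel of Π consists of the rewards whose value is constant on $\mathcal F$. In particular, $\Pi r^*=0$.

For a reward $f$ with value function $U=(1-\gamma)(I-\gamma P_\pi)^{-1}f$, define
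$$\Sigma_\pi[f]=\frac{\gamma}{1-\gamma}\sum_s d_\pi(s)\,\mathrm{Var}_{a\sim\pi(\cdot|s)}\big(PU(s,a)\big).$$
This is the initial rate at which training on $f$ raises the value of $f$. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\Sigma_{\pi^*}[f]/\|f\|^2$ over nonzero $f\in\mathcal W$. Lemmas 1 and 2 give $0<\lambda_-\le\lambda_+\le1$. If $p=0$, set $\lambda_\pm=0$.

**The star:** This MDP has a start state whose $k\ge2$ actions lead to distinct absorbing states $s_a$. Here $\pi^*$ is uniform, and Step 3 reads $\pi_{t+1}(a)\propto\pi_t(a)\,y_t(s_a)^{-\kappa}$. The space $\mathcal W$ consists of the functions that vanish at the start state and sum to zero. For these, $\Sigma_{\pi^*}[f]=\frac{\gamma}{k}\sum_af(s_a)^2=\|f\|^2$. Hence $\lambda_-=\lambda_+=1$.

## 3 ANALYSIS OF THE PIPELINE

We measure the agent and the buffer together. Put $x_t=d_{\pi_t}$ and
$$e_t=x_t-x^*,\qquad g_t=\log(y_t/x^*),\qquad D_t=\mathrm{KL}(\pi^*\Vert\pi_t),\qquad K_t=\mathrm{KL}(y_t\Vert x^*).$$
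With $a_t=(t+b)/b$, so that $a_{t+1}=1/\eta_t$, define the energy
$$E_t=a_tK_t+D_t/\kappa .$$

Both propositions in this section hold for exact runs in any MDP, and almost surely for sampled runs in an interior MDP. Constants may depend on the MDP, on $\pi_0$, on the parameters and on the run. All proofs are in Appendix A.1.

**Proposition 1** *For all κ, ρ and $b$, we have $E_T+\sum_{t<T}\|g_t\|^2=O(\log T)$. In an exact run, $H^*-H(y_T)=O(\log T/T)$.*

So the mixture converges for every choice of parameters. For the last policy we need $D_t\to0$, which requires a finer account of the energy.

Let $\theta_t=\kappa\sum_{i<t}r_i$, so that $\pi_t=\mathrm{Train}(\pi_0,\theta_t,1)$. Let $\varphi_t=\Pi\theta_t-\theta^*$, where $\theta^*\in\mathcal W$ is the parameter of $\pi^*$ given by Lemma 2. Write
$$N_t=\|g_t\|^2,\qquad B_t=\Sigma_{\pi_t}[g_t],\qquad \ell_t=\ell(x_t),\qquad \bar x_t=\int_0^1d_{\pi_{t,u}}du,$$
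$$\vartheta=1-\frac1{2b},\qquad \tau=\frac{\rho\kappa}2,\qquad R_t=N_t+\ell_t+\eta_t(D_t+|\xi_t|^2).$$
The number τ is the mean age of newly collected data, measured in training time. We often drop the index $t$. We write $\Delta X=X_{t+1}-X_t$, and $X\simeq Y$ means $X-Y=O(t^{-1/3}R_t)$.

**Proposition 2** *The following relations hold:*
$$\Delta\big(E-\tfrac12\langle e,g\rangle\big)\simeq-\vartheta N+\tau B-\ell(\bar x)+\langle g,\xi\rangle+\tfrac{\eta}{2}\langle e+\xi,\xi/x^*\rangle,\tag{3}$$
$$\Delta\langle e,g\rangle\simeq\eta\langle e+\xi,e/x^*\rangle-\kappa B,\tag{4}$$
$$\Delta\big(\tfrac a3\langle x^*,g^3\rangle\big)\simeq\langle e+\xi,g^2\rangle,\tag{5}$$
$$\Delta\langle\varphi,y-x^*\rangle\simeq\eta\langle\varphi,e+\xi\rangle-\kappa\|\Pi g\|^2.\tag{6}$$

In (3), averaging removes energy at rate $\vartheta N$, and stale data add energy at rate $\tau B$. Far from $\pi^*$, $B$ can be much larger than $N$, so a linearization cannot decide which term wins.

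However, we always have $B\le\langle x_t,g^2\rangle=N+\langle e,g^2\rangle$. By (5), the excess $\langle e,g^2\rangle$ telescopes. Thus $B\le N$ holds on average, whatever the amplitude of the oscillation. This is why the threshold below is global and independent of the MDP. Relation (6) then transfers the damping from the buffer to the agent.

## 4 CONVERGENCE OF THE LAST POLICY

Define
$$c_b=2-\frac1b,\qquad \beta(\lambda)=\frac b2\,(c_b-\rho\kappa\lambda)=b(\vartheta-\tau\lambda).$$

**Theorem 1** *Consider an exact run with $\rho\kappa<c_b$, in any finite MDP and from any full-support $\pi_0$. Then $\pi_t\to\pi^*$, and for every $\varepsilon>0$,*
$$H^*-H(d_{\pi_t})\le C\,\mathrm{KL}(\pi^*\Vert\pi_t)=O\big(t^{-\min\{1,\,\beta(\lambda_+)\}+\varepsilon}\big).$$
*If the MDP is regular, the bound improves to $O(t^{-\beta(\lambda_+)+\varepsilon})$.*

Since $\lambda_+\le1$, we have $\beta(\lambda_+)\ge\beta(1)>0$. For an ordinary replay buffer ($b=\rho=1$), the condition is κ < 1 and $\beta(1)=(1-\kappa)/2$.

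**Theorem 2** *Consider an exact run in an interior MDP with $\pi_0\ne\pi^*$.*

*(a) If $\rho\kappa\lambda_->c_b$, then $\limsup_t\,[H^*-H(d_{\pi_t})]>0$.*

*(b) Suppose that $\rho\kappa<c_b$, and that either $\rho=0$ or $\lambda_-=\lambda_+$. Then, with $\beta=\beta(\lambda_+)$,*
$$\frac1T\sum_{t=T}^{2T-1}\big[H^*-H(d_{\pi_t})\big]=\Theta(T^{-\beta}),\qquad \frac1T\sum_{t=T}^{2T-1}\big[H^*-H(y_t)\big]=\Theta(T^{-1-\beta}).$$

The star with $k=2$ has three states and $\lambda_\pm=1$. It shows that neither the threshold $c_b$ nor the exponent $\beta(\lambda_+)$ can be increased. Above the threshold, it fails from every non-optimal initialization.

Part (b) also shows that the weights on past policies matter. With ρ = 0, uniform weights give the last policy a gap of order $T^{-1/2}$, and no finite κ changes this exponent. Linearly increasing weights ($b=2$) give $T^{-3/2}$.

## 5 DOES A GROWING BUFFER AVERAGE OUT SAMPLING NOISE?

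In a sampled run, the buffer still converges to $x^*$ by Proposition 1. The agent, however, is trained on each sampling error again at every later iteration. We measure the effect by
$$J_t=\mathrm{KL}(\pi_t\Vert\pi^*)+\mathrm{KL}(\pi^*\Vert\pi_t).$$

**Theorem 3** *Consider a sampled run in an interior MDP, with $\kappa(\rho-1/n)<c_b$. Almost surely, every limit point of $\frac1{\log T}\sum_{t=1}^T J_t/t$ lies in the closed interval with endpoints*
$$\frac{\kappa p}{n\,c_b}\qquad\text{and}\qquad\frac{\kappa p}{n\,c_b+\kappa-n\rho\kappa}.$$
*In particular, if $\rho=n=b=1$, then for every $\kappa>0$,*
$$\lim_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{J_t}t=\kappa p\qquad\text{almost surely.}$$

The last identity involves no small-noise approximation, and it depends on the MDP only through $p$. For $\rho=0$ and $b=1$, the interval is $[\kappa p/(n+\kappa),\ \kappa p/n]$. Whenever $p\ge1$, the last policy therefore fails to converge. In this case the floor is small exactly when the training time per new sample, $\kappa/n$, is small.

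## 6 RELATED WORKS

**State Entropy Maximization** Hazan et al. (2019), Zahavy et al. (2021) and Tiapkin et al. (2023) prove guarantees for averaged state distributions. Anonymous (n.d.) bounds the gap of the uniform mixture by $O(\log T/T)$ plus oracle errors, for a smooth objective. Proposition 1 is a logarithmic-regret argument of the same kind as that of Tiapkin et al., and we use it only as a starting point. Lee et al. (2019) point out that alternating density estimation and planning can oscillate, and use historical averaging as the remedy.

Last-iterate guarantees are known for methods that differentiate the objective at the *current* policy (Zhang et al., 2020; Müller & Montúfar, 2022; Wolf et al., 2026). These do not cover a reward computed from the whole history. For that reward, we know of no earlier convergence threshold, exact exponent or sampling floor for the last policy.

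**Vanishing Damping and Learning in Games** Mirror steps on gradients taken at a running average underlie accelerated optimization (Krichene et al., 2015; Wang & Abernethy, 2018), and $E_t$ has the form of the energies used there. For $\rho=0$ and $b=1$, the Euclidean continuous-time analogue of Algorithm 1 is a time change of the equation of Su et al. (2016). Their solution for quadratics corresponds to the exponent 3/2 in Theorem 2(b). Adding a cross term such as (6) to an energy is a standard technique for these equations (Cabot et al., 2009).

The correction $\frac12\langle e,g\rangle$ resembles the modified energy of alternating play (Bailey et al., 2020). Cai et al. (2024) show, in matrix games, that forgetting matters for last iterates. Theorem 3 is in the spirit of fluctuation-dissipation relations for stochastic gradient descent (Yaida, 2019). The step specific to state entropy is the combination of $B\le\langle x_t,g^2\rangle$ with (5), which gives the sharp global condition.

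## 7 CONCLUSION

The mixture produced by the MaxEnt pipeline converges for every training time and every recency exponent, but the last policy need not. With exact distributions, it converges in all MDPs below the threshold $\rho\kappa=2-1/b$ and can fail above it. With sampled states, its accuracy in interior MDPs is limited by $\kappa/n$. When the goal is a single exploring agent, these results favor frequent reward updates and recency weights.

Our results are asymptotic and assume finite MDPs with exact policy optimization. They do not treat kNN estimates or function approximation. The critical case $\rho\kappa=c_b$ remains open, as does the exact threshold of an individual MDP with $\lambda_-<1$.

## REFERENCES

V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.

Anonymous. Rethink maximum state entropy. Manuscript under double-blind review, n.d.

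J. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.

A. Cabot, H. Engler, and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Transactions of the AMS*, 2009.

Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.

E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

W. Krichene, A. Bayen, and P. Bartlett. Accelerated mirror descent in continuous and discrete time. *NeurIPS*, 2015.

L. Lee, B. Eysenbach, E. Parisotto, E. Xing, S. Levine, and R. Salakhutdinov. Efficient exploration via state marginal matching. arXiv:1906.05274, 2019.

H. Liu and P. Abbeel. Behavior from the void: Unsupervised active pre-training. *NeurIPS*, 2021.

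J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

J. Müller and G. Montúfar. Geometry and convergence of natural policy gradient methods. arXiv:2211.02105, 2022.

G. Neu, A. Jonsson, and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *JMLR*, 2016.

D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.

J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

F. Wolf, I. Fatkhullin, and N. He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144, 2026.

S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.

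T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.

## A APPENDIX

### A.1 PROOFS

Throughout, $c$ and $C$ are positive constants that may change from line to line. Estimates involving $t$ are for large $t$.

#### A.1.1 TWO LEMMAS ON TRAINED POLICIES

We first recall the standard theory of regularized MDPs (Neu et al., 2017). For $\theta\in\mathbb R^{\mathcal S}$, let $V$ be the fixed point of the γ-contraction
$$V(s)=(1-\gamma)\theta(s)+\gamma\log\sum_a\pi_0(a|s)e^{PV(s,a)}.\tag{7}$$
Put $\pi_\theta(a|s)\propto\pi_0(a|s)e^{PV(s,a)}$ and $\Phi(\theta)=\langle\mu,V\rangle$. Then $\gamma\log(\pi_\theta/\pi_0)=\gamma PV-V+(1-\gamma)\theta$. Summing against $q_\pi/(1-\gamma)$ gives, for every π,
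$$\mathrm{KL}(\pi\Vert\pi_\theta)=\Phi(\theta)-\langle\theta,d_\pi\rangle+\mathrm{KL}(\pi\Vert\pi_0).\tag{8}$$
Hence $\Phi(\theta)=\max_\pi\{\langle\theta,d_\pi\rangle-\mathrm{KL}(\pi\Vert\pi_0)\}$ is convex, $\nabla\Phi(\theta)=d_{\pi_\theta}$, and $\mathrm{Train}(\pi_\theta,r,u)=\pi_{\theta+ur}$.

**Lemma 1** *(a) The derivatives of Φ of orders one to three are bounded, and*
$$0\le\nabla^2\Phi(\theta)[f,f]=\Sigma_{\pi_\theta}[f]\le\langle d_{\pi_\theta},f^2\rangle.$$
*(b) If χ is affine and nonnegative on $\mathcal D$, then $|\nabla_\theta\,\chi(d_{\pi_\theta})|\le C\chi(d_{\pi_\theta})$. In particular, a bounded change of θ changes $\chi(d_{\pi_\theta})$ by a bounded factor.*

*Proof.* (a) Differentiating (7) in direction $f$ gives $V'=U$ and $V''=\gamma\mathrm{Var}_\pi(PU)+\gamma P_\pi V''$, where $\pi=\pi_\theta$. This yields the Hessian formula. Also $(\log\pi_\theta)'=PU-P_\pi U$. These expressions and $d_\pi$ are smooth functions of π on the compact set of policies, which gives the bounds on the derivatives. By (8) and (1),
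$$\Phi(\theta+f)-\Phi(\theta)=\max_\pi\{\langle f,d_\pi\rangle-\mathrm{KL}(\pi\Vert\pi_\theta)\}\le\log\langle d_{\pi_\theta},e^f\rangle .$$
The two sides agree to first order at $f=0$. Comparing second derivatives gives the upper bound. Since $\pi_0$ is an arbitrary full-support policy, $\Sigma_\pi[f]\le\langle d_\pi,f^2\rangle$ extends by continuity to all π.

(b) We have just seen that $\log\pi_\theta$ is Lipschitz in θ. The vector $d_{\pi_\theta}$ is the stationary law of the irreducible chain $(1-\gamma)\mathbf 1\mu^\top+\gamma P_{\pi_\theta}$. By the Markov chain tree theorem (Anantharam & Tsoucas, 1989), each stationary probability is a ratio of polynomials with nonnegative coefficients in the transition probabilities. So $\log q_{\pi_\theta}$ is Lipschitz. By linear programming duality, $\chi(d_\pi)$ is a fixed nonnegative combination of the entries of $q_\pi$. The claim follows. ∎

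Let $A^*(s)$ be the support of $\pi^*(\cdot|s)$, and put $z(\pi)=\sum_s\sum_{a\notin A^*(s)}q_\pi(s,a)$. Because $x\log x$ has infinite slope at zero, every policy with $d_\pi=x^*$ is supported on $A^*$.

We claim that $d_\pi\in\mathcal F$ if and only if $z(\pi)=0$. If $d_\pi\in\mathcal F$, then $q_\pi$ appears with positive weight in a convex combination of occupancies with state marginal $x^*$, so $z(\pi)=0$. Conversely, if $z(\pi)=0$, then $(q_{\pi^*}-\varepsilon q_\pi)/(1-\varepsilon)$ is an occupancy for small ε, so $d_\pi\in\mathcal F$.

Fix an affine function ζ that is nonnegative on $\mathcal D$ and whose zero set in $\mathcal D$ is $\mathcal F$. Comparing values at the vertices of the occupancy polytope gives
$$c\,z(\pi)\le\zeta(d_\pi)\le Cz(\pi),\qquad \ell\le C\zeta\ \text{ on }\mathcal D .$$
In a regular MDP, also $\zeta\le C\ell$ on $\mathcal D$.

**Lemma 2** *The form $\Sigma_{\pi^*}$ is positive definite on $\mathcal W$, and $\Sigma_{\pi^*}[f]=\Sigma_{\pi^*}[\Pi f]$. There is $\theta^*\in\mathcal W$ with the following properties. For any θ, put $\varphi=\Pi\theta-\theta^*$, $x=d_{\pi_\theta}$, $e=x-x^*$ and $D=\mathrm{KL}(\pi^*\Vert\pi_\theta)$.*

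*(a) $|e|^2+\zeta(x)+\min\{|\varphi|,|\varphi|^2\}\le CD$.*

*(b) On any set where $D$ is bounded,*
$$\langle\varphi,e\rangle\ge D-C\zeta(x),\qquad |\langle\varphi,e\rangle-2D|\le C\big(D^{3/2}+\zeta(x)\big).$$

*(c) In an interior MDP, $\pi_\theta$ depends only on $\Pi\theta$, $\pi_{\theta^*}=\pi^*$, and $\langle\varphi,e\rangle=D+\mathrm{KL}(\pi_\theta\Vert\pi^*)$.*

*Proof.* Restrict the sum in (7) to $A^*(s)$, and call the resulting objects $V^\circ$, $\pi^\circ_\theta$ and $\Phi^\circ$. Lemma 1(a) holds for them, and so does (8) for policies supported on $A^*$. Put
$$\Psi(\theta)=\mathrm{KL}(\pi^*\Vert\pi_\theta^\circ)=\max_{\pi\text{ on }A^*}\{\langle\theta,d_\pi-x^*\rangle-\mathrm{KL}(\pi\Vert\pi_0)\}+\mathrm{KL}(\pi^*\Vert\pi_0).$$
Then $0\le\Psi\le D$, and Ψ depends only on $\Pi\theta$. Since $x^*$ lies in the relative interior of $\mathcal F$, we have $\Psi(\theta)\ge c|\Pi\theta|-C$. So Ψ has a minimizer $\theta^*\in\mathcal W$.

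The policy $\pi^\circ_{\theta^*}$ has state distribution $x^*$, and it minimizes $\mathrm{KL}(\cdot\Vert\pi_0)$ among such policies. Thus it equals $\pi^*$. It follows that $\Psi(\theta^*)=0$, that the Hessian of Ψ at $\theta^*$ is $\Sigma_{\pi^*}$, and that
$$\Psi(\theta^*+f)=\max_{\pi\text{ on }A^*}\{\langle f,d_\pi-x^*\rangle-\mathrm{KL}(\pi\Vert\pi^*)\}.$$
For small $f\in\mathcal W$, a linear perturbation of $q_{\pi^*}$ within its support gives a policy with $d_\pi-x^*=\varepsilon x^*f$ and $\mathrm{KL}(\pi\Vert\pi^*)\le C\varepsilon^2|f|^2$. A small fixed ε then gives $\Psi(\theta^*+f)\ge c|f|^2$. This proves the claims about $\Sigma_{\pi^*}$.

(a) By convexity, $D\ge\Psi(\theta)\ge c\min\{|\varphi|,|\varphi|^2\}$. The bound on $e$ follows from (1) and Pinsker's inequality. Let $\omega(s)$ be the mass of $\pi_\theta(\cdot|s)$ outside $A^*(s)$. Then $\mathrm{KL}(\pi^*(\cdot|s)\Vert\pi_\theta(\cdot|s))\ge-\log(1-\omega(s))\ge\omega(s)$, so $\zeta(x)\le CD$.

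(b) If $D$ is bounded, then $\pi_\theta\ge c$ on $A^*$. Every state is reachable under $\pi^*$, so $x\ge c$. Hence $\omega(s)\le C\zeta(x)$ and $\omega(s)\le1-c$.

The function $V$ solves the restricted equation with the additional term $-\gamma\log(1-\omega(s))=O(\zeta(x))$. By contraction, $V-V^\circ=O(\zeta(x))$, and so $\pi_\theta-\pi_\theta^\circ=O(\zeta(x))$. Therefore
$$D=\Psi(\theta)+O(\zeta(x)),\qquad e=\nabla\Psi(\theta)+O(\zeta(x)).$$
By (a), $|\varphi|\le C\sqrt D$. Convexity gives $\langle\varphi,\nabla\Psi\rangle\ge\Psi$, and Taylor's formula gives $\langle\varphi,\nabla\Psi\rangle=2\Psi+O(|\varphi|^3)$. Both claims follow.

(c) Here $\pi_\theta=\pi_\theta^\circ$, and an element of $\ker\Pi$ has the same value under all policies. For the last identity, add (8) for the pairs $(\pi^*,\theta)$ and $(\pi_\theta,\theta^*)$. ∎

#### A.1.2 PROOF OF PROPOSITION 1

We have $\Delta K=\langle g,\Delta y\rangle+\mathrm{KL}(y_{t+1}\Vert y_t)$. By (8), $\Delta D=\kappa\langle r_t,\bar x-x^*\rangle$. Using $r_t=r^*-g$, $a_{t+1}=1/\eta$ and $\Delta a=1/b$, we obtain the exact identity
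$$\Delta E=\frac Kb-\langle g,y-x^*\rangle-\ell(\bar x)+\langle g,m-\bar x\rangle+\langle g,\xi\rangle+\frac{\mathrm{KL}(y_{t+1}\Vert y_t)}\eta .\tag{9}$$

Since $\langle g,y-x^*\rangle=K+\mathrm{KL}(x^*\Vert y)$, the first two terms sum to at most $-\mathrm{KL}(x^*\Vert y)$. The next two sum to $-\ell(m)-\langle r_t,m-\bar x\rangle$. This is at most $-\ell(m)$, because $u\mapsto\langle r_t,d_{\pi_{t,u}}\rangle$ is nondecreasing by convexity of Φ.

For the last term, $\langle y_t,\log(y_{t+1}/y_t)\rangle\le0$ and $y_{t+1}\ge(1-\eta)y_t$ give
$$\frac{\mathrm{KL}(y_{t+1}\Vert y_t)}{\eta}\le\Big\langle m+\xi,\log\frac{y_{t+1}}{y_t}\Big\rangle\le\sum_s\log\frac{y_{t+1}(s)}{(1-\eta)y_t(s)} .$$
Summed over $t<T$, the right side telescopes to at most $C\log T$. With $S_T=\sum_{t<T}\mathrm{KL}(x^*\Vert y_t)$ and $M_T=\sum_{t<T}\langle g_t,\xi_t\rangle$, we get
$$E_T+S_T+\sum_{t<T}\ell(m_t)\le C\log T+M_T.\tag{10}$$
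We also have
$$\mathrm{KL}(x^*\Vert y)=\langle x^*,e^g-1-g\rangle\ge\frac{cN}{1+|g|}.\tag{11}$$

*Exact runs.* Here $M_T=0$. So $g_t\to0$, and (10) and (11) give the first claim. Moreover, $a_{t+1}\ell(y_{t+1})\le a_t\ell(y_t)+\ell(m_t)$, so $\ell(y_T)=O(\log T/T)$. The second claim follows from (2).

*Sampled runs.* We use the martingale strong law. Almost surely, a martingale with square-integrable increments converges if its predictable variation $\langle M\rangle_T$ stays bounded, and is $o(\langle M\rangle_T^{2/3})$ otherwise.

Since $y_t\ge ct^{-b}$, we have $|g_t|=O(\log t)$. By (11), $\langle M\rangle_T\le CS_T\log T$. Then (10) gives $E_T+S_T\le C\log T+C(S_T\log T)^{2/3}$, and so $E_T=O(\log^2T)$.

It follows that $g_t\to0$. Now (11) gives $\langle M\rangle_T\le C\sum_{t<T}N_t\le CS_T$. A second use of (10) gives $E_T+S_T=O(\log T)$. ∎

#### A.1.3 PROOF OF PROPOSITION 2

By Proposition 1, $|g|=O(\sqrt{\log t/t})$ and $D=O(\log t)$. By Lemma 1(b),
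$$\nabla^2\Phi(\theta)\,r^*=-\nabla_\theta\,\ell(d_{\pi_\theta})=O(\ell_t)$$
for θ within bounded distance of $\theta_t$. Expanding first in the direction $r^*$ and then in the direction $g$, we find
$$d_{\pi_{t,u}}=\nabla\Phi(\theta_t+u\kappa r^*-u\kappa g)=x_t-u\kappa\nabla^2\Phi(\theta_t)g+O(N+\ell_t).\tag{12}$$

Put $w=m+\xi-y$, so that $\Delta y=\eta w$. Taylor expansion gives
$$w=e+\xi+O(|g|+\ell_t),\qquad \Delta g=\frac{\eta w}{x^*}+O\big(\eta|w|(|g|+\eta)\big),\tag{13}$$
$$\frac{\mathrm{KL}(y_{t+1}\Vert y_t)}{\eta}=\frac\eta2\langle w,w/x^*\rangle\big(1+O(|g|+\eta)\big),$$
$$K=\tfrac12N+O(|g|^3),\qquad y-x^*=x^*g+O(N).$$

By Lemma 2(a), each of $\eta|e|^2$, $\eta|\xi|^2$ and $\eta|w|^2$ is $O(R)$, and $\eta|\varphi|^2=O(R\log t)$. Hence, for $v\in\{e,\xi,w,\varphi\}$,
$$\eta|v||g|\le\sqrt\eta\,(\eta|v|^2+|g|^2)\simeq0,\qquad \eta|v|\ell_t\simeq0,\qquad(|g|+\eta)R\simeq0 .$$
Every error discarded below is of one of these three kinds.

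*Relation (4).* Write $\Delta\langle e,g\rangle=\langle e_{t+1},\Delta g\rangle+\langle\Delta e,g\rangle$. By (12) and (13), the first term is $\simeq\eta\langle e+\xi,e/x^*\rangle$ and the second is $\simeq-\kappa B$.

*Relation (3).* Since $m-\bar x=(1-\rho)(x_{t+1}-\bar x)$, (12) gives $\langle g,m-\bar x\rangle\simeq(\tau-\kappa/2)B$. Thus (9) becomes
$$\Delta E\simeq-\vartheta N+(\tau-\kappa/2)B-\ell(\bar x)+\langle g,\xi\rangle+\tfrac\eta2\langle e+\xi,(e+\xi)/x^*\rangle .$$
Subtracting half of (4) gives (3).

*Relation (5).* The left side equals
$$\eta^{-1}\langle x^*,g^2\Delta g\rangle+O\big(|g|^3+\eta|w|^2(|g|+\eta)\big).$$
Now apply (13).

*Relation (6).* Since $\Pi r^*=0$, we have $\Delta\varphi=-\kappa\Pi g$. The left side therefore equals
$$\eta\langle\varphi-\kappa\Pi g,w\rangle-\kappa\langle\Pi g,y-x^*\rangle.$$
Apply (13) and $\langle\Pi g,x^*g\rangle=\|\Pi g\|^2$. ∎

#### A.1.4 PROOF OF THEOREM 1

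Here $\xi=0$. Put $I=\langle\varphi,y-x^*\rangle$. We have $|g|^2\le C\eta E$, $|e|^2\le CE$ and $|\varphi|^2\le CE\log t$. Consequently,
$$|\langle e,g\rangle|+a|g|^3+|I|=O(t^{-1/3}E),\qquad \eta E=\Big(\frac N2+\frac{\eta D}\kappa\Big)\big(1+O(t^{-1/3})\big).\tag{14}$$
In particular, $R\le C(\eta E+\ell_t)$. The rewards $r_t$ are bounded, so Lemma 1(b) gives $\ell(\bar x_t)\ge c\ell_t$ and $\zeta(m_t)\ge c\zeta(x_t)$.

**Step 1: the energy is bounded.** Let
$$G=E-\tfrac12\langle e,g\rangle-\tfrac{\tau a}3\langle x^*,g^3\rangle .$$
Lemma 1(a) gives $B\le N+\langle e,g^2\rangle$. By (3) and (5),
$$\Delta G\le-(\vartheta-\tau)N-c\ell_t+O(t^{-1/3}R).\tag{15}$$
The hypothesis says that $\vartheta>\tau$. The error $O(t^{-1/3}\ell_t)$ is absorbed by $-c\ell_t$, and the remaining error is $O(t^{-4/3}\log t)$, which is summable. Thus $G$ is bounded above. By (14), $E$ is bounded, so Lemma 2(b) applies along the whole run.

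**Step 2: from dissipation to a rate.** Let $\delta>0$ and $\sigma\in(0,2]$. Suppose that some sequence $G=(1+o(1))E$ satisfies
$$\Delta G\le-\delta N-c\ell_t+o(R),\qquad\text{and that}\qquad\langle\varphi,e\rangle\ge\sigma D-C\zeta(x_t).\tag{16}$$
We claim that $E_t=O(t^{-\min\{1,b\sigma\delta/2\}+\varepsilon})$ for every $\varepsilon>0$, and that $E_t=O(t^{-b\sigma\delta/2+\varepsilon})$ in a regular MDP.

Let $L=G-\delta I/(2\kappa)$, so that $L=(1+o(1))E$. By (6), (14) and $\|\Pi g\|^2\le N$,
$$\begin{aligned}\Delta L&\le-\frac\delta2N-\frac{\sigma\delta}{2\kappa}\eta D+C\eta\zeta(x_t)-c\ell_t+o(\eta E)\\&\le-\Big(\frac{\sigma\delta}2-o(1)\Big)\eta E+C\eta\zeta(x_t)-c\ell_t .\end{aligned}$$
In a regular MDP, the last two terms have a nonpositive sum for large $t$. The claim then follows from $\eta_t\sim b/t$.

In general, let $Z=\zeta(y_t)$, so that $0\le Z\le C|g|$. We have
$$\Delta Z=\eta(\zeta(m)-Z)\ge c\eta\zeta(x_t)-C\eta|g|.$$
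For a large constant $C_1$, the sequence $L'=L-C_1Z$ therefore satisfies
$$\Delta L'\le-(\sigma\delta/2-o(1))\eta E+C\eta|g|.$$
Also $|g|\le C\sqrt{E/t}\le\varepsilon E+C_\varepsilon/t$ for every $\varepsilon>0$. Hence, for every small $\varepsilon>0$,
$$L'_{t+1}\le\big(1-(\sigma\delta/2-\varepsilon)\eta_t\big)L'_t+C_\varepsilon t^{-2},\qquad E_t\le2L'_t+C/t .$$
Iterating the first inequality proves the claim.

**Step 3: conclusion.** By (15) and Lemma 2(b), (16) holds with $\delta=\vartheta-\tau$ and $\sigma=1$. So $D_t\to0$, which gives $\pi_t\to\pi^*$.

Continuity of $\Sigma_\pi$ now gives $B\le(\lambda_++o(1))N$. By (3) and Lemma 2(b), (16) holds again with $G=E-\frac12\langle e,g\rangle$, with $\delta=\vartheta-\tau\lambda_+$, and with any $\sigma<2$. Since $b\delta=\beta(\lambda_+)$, this proves the rates for $D_t$. Finally, (2) and Lemma 2(a) give
$$H^*-H(x_t)\le C|e_t|^2+C\zeta(x_t)\le CD_t .\qquad∎$$

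#### A.1.5 PROOF OF THEOREM 2

Here $\ell=\zeta=0$ on $\mathcal D$. By Lemma 2(a) and (c),
$$|\varphi||e|\ge D\ge c\min\{|\varphi|,|\varphi|^2\}.$$
So $H(x_t)\to H^*$ implies $\varphi_t\to0$ and $\pi_t\to\pi^*$. In that case $H^*-H(x_t)$, $|e_t|^2$ and $D_t$ are within constant factors of one another.

**The energy never vanishes.** Suppose that $E_{t+1}=0$. Then $y_{t+1}=x^*$ and $d_{\pi_{t,u}}=\nabla\Phi(\theta^*+(1-u)\kappa g_t)$. By convexity, $\langle g_t,m_t-x^*\rangle\ge0$. Hence
$$0=\langle g_t,y_{t+1}-x^*\rangle\ge(1-\eta_t)\langle g_t,y_t-x^*\rangle .$$
This forces $g_t=0$, and then $\pi_t=\pi_{t+1}=\pi^*$. So $E_t=0$. Since $E_0>0$, every $E_t$ is positive.

**A multiplicative recursion.** Assume that $\pi_t\to\pi^*$. Since $(y_t-x^*)/x^*\in\mathcal W$, we have $\|\Pi g\|^2=N(1+O(|g|))$. Since $|\pi_t-\pi^*|\le C\sqrt D$, we also have
$$B=\Sigma_{\pi^*}[\Pi g]+O(N\sqrt D),\qquad\langle\varphi,e\rangle=2D+O(D^{3/2}).$$
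Let $\delta=\vartheta-\tau\lambda_-$, which may have either sign, and let $L=E-\frac12\langle e,g\rangle-\delta I/(2\kappa)$. By (14), $L=(1+O(t^{-1/3}))E$, which is positive for large $t$. Relations (3), (6) and (14) give
$$\frac{L_{t+1}}{L_t}\ge1-\eta_t\Big(\delta+O\big(t^{-1/3}+\sqrt{D_t}\big)\Big),\tag{17}$$
with equality if $\tau=0$ or $\lambda_-=\lambda_+$.

(a) Here $\delta<0$. If $H(x_t)\to H^*$, then (17) applies and $E_t$ grows at least like a positive power of $t$. This contradicts Proposition 1.

(b) By Theorem 1, $D_t$ decays polynomially. So (17) holds with equality and with a summable error. Since $b\delta=\beta$, the sequence $t^\beta E_t$ converges to a finite positive limit. Summing (6) over $T\le t<2T$ gives
$$\sum(2\eta D-\kappa N)=o(T^{-\beta}).$$
By (14), $\sum(N/2+\eta D/\kappa)=\Theta(T^{-\beta})$ over the same range. Hence $\sum\eta D$ and $\sum N$ are both $\Theta(T^{-\beta})$. The two claims follow, since $H^*-H(x_t)$ is comparable to $D_t$, and $H^*-H(y_t)=K_t$ is comparable to $N_t$. ∎

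#### A.1.6 PROOF OF THEOREM 3

Write $X\equiv Y$ if $\sum_{t<T}(X_t-Y_t)=o(\log T)$ almost surely. Put $h=\Pi g$ and $\tau'=\tau-\kappa/(2n)$. The hypothesis says that $\tau'<\vartheta$.

Here $\ell_t=0$ and $R=O(\log t/t)$, so $X\simeq Y$ implies $X\equiv Y$. By the martingale strong law, a martingale difference is $\equiv0$ if its conditional variances sum to $O(\log T)$. By Proposition 1, this covers every term below that is linear in ξ. The quantities $\langle e,g\rangle$, $a|g|^3$ and $\langle\varphi,y-x^*\rangle$ all tend to zero. Thus (3), (4), (6) and Lemma 2(c) give
$$\Delta E\equiv-\vartheta N+\tau B+\tfrac\eta2\|\xi/x^*\|^2,\qquad\eta\|e/x^*\|^2\equiv\kappa B,\qquad\eta J\equiv\kappa\|h\|^2.\tag{18}$$

**Step 1: remove the directions that no policy controls.** Let $\Pi^\perp=\mathrm{Id}-\Pi$ and $v=\Pi^\perp(y/x^*-1)$. Since $m/x^*-1\in\mathcal W$,
$$v_{t+1}=(1-\eta)v_t+\eta\,\Pi^\perp(\xi/x^*).$$
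Squaring gives
$$\Delta\big(\tfrac a2\|v\|^2\big)\equiv-\vartheta\|v\|^2+\tfrac\eta2\|\Pi^\perp(\xi/x^*)\|^2 .$$
Also $N=\|h\|^2+\|v\|^2+O(|g|^3)$. Therefore
$$Y:=E-\tfrac a2\|v\|^2=\tfrac a2\|h\|^2+D/\kappa+o(1)$$
satisfies $\Delta Y\equiv-\vartheta\|h\|^2+\tau B+\frac\eta2\|\Pi(\xi/x^*)\|^2$.

**Step 2: compute the injected energy.** Let $f_1,\dots,f_p$ be a $\|\cdot\|$-orthonormal basis of $\mathcal W$. Each satisfies $\langle x^*,f_j\rangle=0$. The conditional mean of the bounded variable $\|\Pi(\xi/x^*)\|^2=\sum_j\langle f_j,\xi\rangle^2$ is
$$\frac1n\sum_j\mathrm{Var}_{m}(f_j)=\frac1n\Big(p+\Big\langle m-x^*,\sum_jf_j^2\Big\rangle-\|(m-x^*)/x^*\|^2\Big).$$
We have $\eta(m-x^*)=\Delta y+\eta(y-x^*)-\eta\xi\equiv0$, and $m-x^*=e+O(|g|)$. By (18), it follows that $\eta\|\Pi(\xi/x^*)\|^2\equiv(\eta p-\kappa B)/n$. Hence
$$\Delta Y\equiv-\vartheta\|h\|^2+\tau'B+\frac{\eta p}{2n}.\tag{19}$$

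**Step 3: bound $B$ on average.** In an interior MDP, $\nabla\Phi$ is constant along $\ker\Pi$. So $B=\Sigma_{\pi_t}[h]$, and Lemma 1(a) gives
$$0\le B\le\|h\|^2+\langle e,h^2\rangle .\tag{20}$$
By (13) and $e/x^*\in\mathcal W$,
$$\Delta h=\eta\big(e/x^*+\Pi(\xi/x^*)\big)+O(\eta|g|+\eta^2).$$
Consequently,
$$\Delta\big(\tfrac a3\langle x^*,h^3\rangle\big)=\langle e,h^2\rangle+\langle x^*h^2,\Pi(\xi/x^*)\rangle+O(|g|^3+\eta|g|+\eta^2).$$
The error is summable, the middle term is linear in ξ, and $a|h|^3\to0$. Thus $\langle e,h^2\rangle\equiv0$.

**Step 4: $Y_T=o(\log T)$.** By (20) and $\tau'<\vartheta$,
$$-\vartheta\|h\|^2+\tau'B\le\max\{\tau',0\}\,\langle e,h^2\rangle .$$
So (19) gives, uniformly in $1\le t\le T$,
$$Y_T\le Y_t+C\log(T/t)+o(\log T).$$
Moreover, $\sum_{t<T}\eta_t|Y_t|=O(\log T)$, by Proposition 1, the inequality $D\le J$, and (18).

Fix $\varepsilon\in(0,1)$ and average the last display over $T^{1-\varepsilon}\le t<T$ with weights $\eta_t$. The total weight is asymptotic to $b\varepsilon\log T$, so
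$$Y_T\le C/\varepsilon+C\varepsilon\log T+o(\log T).$$
Since ε is arbitrary and $Y_T\ge-o(1)$, we get $Y_T=o(\log T)$.

**Step 5: conclusion.** Relation (19) now reads
$$\vartheta\|h\|^2-\tau'B\equiv\frac{\eta p}{2n}.$$
By Step 3, $0\le\sum_{t<T}B\le\sum_{t<T}\|h\|^2+o(\log T)$. Hence every limit point of $\sum_{t<T}\|h\|^2/(b\log T)$ lies between
$$\frac p{2n\vartheta}\qquad\text{and}\qquad\frac p{2n(\vartheta-\tau')}.$$
Finally, $bJ_t/t\equiv\eta J\equiv\kappa\|h\|^2$ by (18), while $2n\vartheta=nc_b$ and $2n(\vartheta-\tau')=nc_b+\kappa-n\rho\kappa$. This gives the stated interval. For $\rho=n=b=1$, both endpoints equal $\kappa p$. ∎
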